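\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\begin{frontmatter}

\title{A Multi-Phase Investment Game for Competitive Opinion Dynamics: Equilibria without Sign Assumptions and Their Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study two camps that spread limited budgets over the nodes of a social network and over $T$ phases of Friedkin-Johnsen dynamics, where the effect of an investment depends on the opinion that a node carries from the previous phase. Dhamal, Ben-Ameur, Chahed, and Altman introduced this zero-sum game for $T=2$ and, under sign assumptions, gave a polynomial time method based on a reduction to a finite game. We show that for every fixed $T$, under only the usual convergence condition, a mixed Nash equilibrium exists and an $\eps$-equilibrium can be computed in time polynomial in the input size and $\log(1/\eps)$. The weights may have any signs and may change between phases. For $T=2$, exact equilibrium strategies are described by second-order cone programs of size $O(n^2)$, and a two-node example shows that the earlier reduction can miss the value of the game. We then let $T$ be part of the input. If the budgets are bounded by a constant, the initial biases lie in $[-1,1]$, and the absolute weights at each node sum to at most $1$, then an $\eps$-equilibrium for the average opinion can be computed in time $2^{O(\eps^{-1/3})}$ times a polynomial in the input size. For this class, which allows signed and phase-dependent weights, the exponent $1/3$ is optimal unless 3SAT with $M$ clauses can be solved in time $2^{O(M^\kappa)}$ for some $\kappa<1$. Even for one camp and non-negative weights that are the same in all phases, inverse polynomial accuracy is NP-hard, and W[1]-hard with respect to $T$.
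\end{abstract}

\end{frontmatter}

\section{Introduction}

Election and marketing campaigns usually run in several rounds. Between rounds, people discuss what they have heard, and the opinions they reach determine how they receive the next message. We consider two camps, conventionally called good and bad, which campaign in this way on a social network. The good camp wants the final average opinion to be high, and the bad camp wants it to be low. Each camp has one budget for the whole campaign and must decide whom to spend it on, and when. This is a zero-sum game, and our aim is to determine how efficiently its Nash equilibria can be computed.

\subsection{Motivation}

Dhamal, Ben-Ameur, Chahed, and Altman \cite{twophase} formulated this game for two phases of Friedkin-Johnsen dynamics \cite{fj}. Their main result is that an equilibrium exists and can be found in polynomial time, provided that all weights are non-negative and all initial biases lie in $[-1,1]$. They leave open the case of more than two phases. They also ask for approximation algorithms that avoid searching over all pairs of nodes.

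There are two reasons to revisit the two-phase case as well. First, the sign assumptions exclude distrust between nodes, which the model itself allows. Second, the method of \cite{twophase} solves an auxiliary finite game. Each camp picks a pair of nodes, and the budget splits are then set to a saddle point for the four chosen nodes. When the camps randomize, a camp's split thus depends on the nodes drawn by its opponent. This information is not available when investments are chosen simultaneously, and the two games can have different values (Section~\ref{sec:example}). All our results concern the investment game itself.

\subsection{Related Work}

\paragraph{Investment games on networks}
The closest work is \cite{twophase}, from which we take the model and the observation that one node per phase suffices. A single-phase framework appears in \cite{framework}. In \cite{multiphase}, the objective for several phases is expressed through a multiphase Katz centrality; when a camp's influence does not depend on the biases, this objective is linear and the camps' problems decouple. Gentil and Bhaya \cite{gentil} study competing controllers of Friedkin-Johnsen networks who optimize one step ahead, which gives a potential game. We know of no earlier algorithm or hardness result for the bias-dependent game with more than two phases.

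\paragraph{Polynomial games}
Representing mixed strategies by their moments goes back to Dresher, Karlin, and Shapley \cite{dks}. Parrilo \cite{parrilo} solves univariate zero-sum polynomial games by one semidefinite program, while Laraki and Lasserre \cite{laraki} give a hierarchy of such programs for the multivariate case. Ahmadinejad et al.\ \cite{duels} compute equilibria of bilinear games from best responses by the ellipsoid method \cite{gls}. Our algorithm for fixed $T$ follows this approach. Santana and Dey \cite{santana} give second-order cone descriptions for convex hulls of quadratic surfaces, which are close in spirit to our two-phase program.

\paragraph{Optimization over the simplex}
Motzkin and Straus \cite{ms} relate quadratic optimization over the simplex to the clique number, and both our reductions use their theorem. For polynomials of fixed degree, dividing the unit mass into $m$ equal parts gives relative error $O(1/m)$ \cite{dlp}, as can be shown by multinomial sampling \cite{dls}. Our approximation scheme refines this idea by using residual resampling \cite{liuchen} within groups of variables of similar centrality. It attains additive error $O(m^{-3})$ with $2^{O(m)}$ strategies, independently of the dimension and the degree.

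\subsection{Our Contributions}

Let $n$ be the number of nodes and $L$ the input size. We assume the usual convergence condition throughout. An instance is \emph{normalized} if the initial biases lie in $[-1,1]$ and the absolute weights at each node sum to at most $1$.

\begin{itemize}
\item For weights of any signs, possibly changing between phases, we compute an $\eps$-equilibrium in time $(n+T)^{O(T)}\poly(L,\log(1/\eps))$. This removes the sign assumptions of \cite{twophase} and covers every fixed number of phases. (Section~\ref{sec:fixed})

\item For two phases, we describe exact equilibrium strategies by cone programs of size $O(n^2)$. The finite game of \cite{twophase} has $\Theta(n^4)$ entries. (Section~\ref{sec:two})

\item For normalized instances with bounded budgets and any number of phases, we compute an $\eps$-equilibrium in time $2^{O(\eps^{-1/3})}\poly(L)$. (Section~\ref{sec:any})

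\item For one camp with unit budget and normalized, non-negative weights that are the same in all phases, we show that inverse polynomial accuracy is NP-hard, and W[1]-hard with respect to $T$. When signed and phase-dependent weights are allowed, we show that the exponent $1/3$ above is optimal, assuming that 3SAT needs nearly exponential time. (Sections~\ref{sec:static} and~\ref{sec:third})
\end{itemize}

\section{Our Model}

\subsection{Friedkin-Johnsen Model with Investments}

Let $V$ be a set of $n$ nodes, and let the phases be $1,\dots,T$. A \emph{slot} is a pair $u=(i,p)$ of a node and a phase. We record investments as fractions of the budgets, so both camps have the strategy set
\[
\Sigma=\Big\{x\in\mathbb R^{nT}: x\ge0,\ \sum_u x_u\le1\Big\}.
\]
Table~\ref{tab:notation} lists the parameters.

\begin{table}[h]
\caption{Notation for a slot $u=(i,p)$}
\label{tab:notation}
\centering
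\begin{tabular}{|c|l|}
\hline
$z_i^{(0)}=z_i^0$ & bias of node $i$ before the campaign\\ \hline
$z_i^{(p)}$ & opinion of node $i$ after phase $p$\\ \hline
$w_u^0$ & weight that $i$ gives to its bias in phase $p$\\ \hline
$w_{ij}^{(p)}$ & weight that $i$ gives to node $j$ in phase $p$\\ \hline
$\theta_u$ & combined weight that $i$ gives to the camps in phase $p$\\ \hline
$k_g,\ k_b$ & budgets of the good and bad camps\\ \hline
$k_gx_u,\ k_by_u$ & amounts that they invest on $i$ in phase $p$\\ \hline
\end{tabular}
\end{table}

\paragraph{Opinion Update Rule}
As in \cite{twophase}, the opinions in phase $p$ converge to the solution of
\begin{equation}\label{eq:update}
\begin{split}
z_i^{(p)}={}&w_u^0z_i^{(p-1)}+\sum_{j\in V}w_{ij}^{(p)}z_j^{(p)}\\
&+\theta_u\frac{1+w_u^0z_i^{(p-1)}}2\,k_gx_u-\theta_u\frac{1-w_u^0z_i^{(p-1)}}2\,k_by_u ,
\end{split}
\end{equation}
where $u=(i,p)$. We always assume the convergence condition $\sum_j|w_{ij}^{(p)}|<1$. So the matrix $W_p=(w_{ij}^{(p)})$ has a well-defined $\Delta_p=(I-W_p)^{-1}$.

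\paragraph{Classes of Instances}
An instance is \emph{static} if its weights do not depend on the phase. The model of \cite{twophase} is the static case with $T=2$. Its \emph{sign assumptions} are that all $w_{ij}^{(p)},w_u^0,\theta_u$ are non-negative and $|z_i^0|\le1$. An instance is \emph{normalized} if
\begin{equation}\label{eq:norm}
|z_i^0|\le1\quad\text{and}\quad |w_u^0|+\sum_j|w_{ij}^{(p)}|+|\theta_u|\le1\qquad\text{for all }u=(i,p).
\end{equation}
The second inequality is the convex combination condition of \cite{framework,multiphase}, with $\theta_u$ in place of the two camp weights. We use these restrictions only where stated.

For algorithmic statements, the data are rational and $T$ is given in unary, so that $L\ge n+T$. We take $\eps\in(0,1/2]$.

\subsection{Formulation of Multi-Phase Objective Function}

The objective is the final average opinion $U(x,y)=\frac1n\sum_iz_i^{(T)}$. Let $D_p$ and $\Theta_p$ be the diagonal matrices of the weights $w_u^0$ and $\theta_u$ in phase $p$. Put
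\[
A_p=\Delta_pD_p,\qquad \Phi_{p,q}=A_pA_{p-1}\cdots A_{q+1},\qquad G_{p,q}=\Phi_{p,q}\Delta_q\Theta_q ,
\]
with $\Phi_{p,p}=I$. For slots $u=(i,p)$ and $v=(j,q)$, define
\[
\pi_v=\tfrac1n(\mathbf 1^\top G_{T,q})_j,\qquad c_u=w_u^0(\Phi_{p-1,0}z^0)_i,\qquad P_{uv}=w_u^0(G_{p-1,q})_{ij}\ \ \text{if } q<p,
\]
and $P_{uv}=0$ if $q\ge p$. Thus $\pi_v$ measures the direct effect of slot $v$ on the objective, and $P_{uv}$ measures its effect on the weighted bias at slot $u$. Finally, let
\[
\sigma_u=\frac{k_gx_u+k_by_u}2,\qquad \psi_u=\frac{(1+c_u)k_gx_u-(1-c_u)k_by_u}2 .
\]
A \emph{chain} is a sequence of slots with strictly decreasing phases. Absolute values of vectors and matrices are taken entrywise.

\begin{proposition}\label{prop:chain}
With $U_0=U(0,0)$ and the inner sum ranging over chains,
\begin{equation}\label{eq:chain}
U(x,y)=U_0+\sum_{d=1}^T\ \sum_{(u_1,\dots,u_d)}\pi_{u_1}P_{u_1u_2}\cdots P_{u_{d-1}u_d}\;\sigma_{u_1}\cdots\sigma_{u_{d-1}}\psi_{u_d}.
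\end{equation}
If the instance is normalized, then $\sum_u|\pi_u|\le1$, $|P|\mathbf 1\le\mathbf 1$, and $|c_u|\le1$ for all $u$.
\end{proposition}

\begin{proof}
The two investment terms in \eqref{eq:update} add up to $\theta_uf_u$, where
\[
f_u=\tfrac12(k_gx_u-k_by_u)+\sigma_uw_u^0z_i^{(p-1)} .
\]
Write $f^{(p)}$ for the vector of these values in phase $p$. Then $z^{(p)}=A_pz^{(p-1)}+\Delta_p\Theta_pf^{(p)}$, and so $z^{(p)}=\Phi_{p,0}z^0+\sum_{q\le p}G_{p,q}f^{(q)}$. It follows that
\[
U=U_0+\sum_u\pi_uf_u,\qquad f_u=\psi_u+\sigma_u\sum_vP_{uv}f_v .
\]
Substituting the second identity repeatedly into the first gives \eqref{eq:chain}.

Under \eqref{eq:norm}, we have $(|D_p|+|\Theta_p|)\mathbf 1\le(I-|W_p|)\mathbf 1$. The Neumann series gives $|\Delta_p|\le(I-|W_p|)^{-1}$. Hence $|A_p|\mathbf 1+|\Delta_p\Theta_p|\mathbf 1\le\mathbf 1$. By induction on $p$, we get $|\Phi_{p,0}|\mathbf 1+\sum_{q\le p}|G_{p,q}|\mathbf 1\le\mathbf 1$, which implies all three bounds.
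\end{proof}

\paragraph{Katz centrality of slots}
A slot also matters through the later investments that it makes more effective. We account for this by the vector
\begin{equation}\label{eq:mu}
\mu^\top=|\pi|^\top\big(I-\tfrac12|P|\big)^{-1}=\sum_{a=0}^{T-1}2^{-a}\,|\pi|^\top|P|^a .
\end{equation}
This is a form of Katz centrality \cite{katz} on the network of slots, and it can be computed in polynomial time. For normalized instances, Proposition~\ref{prop:chain} gives $\sum_u\mu_u\le2$.

\subsection{The Multi-Phase Investment Game}

The camps choose $x,y\in\Sigma$ simultaneously, before the first phase. Their utilities are $U(x,y)$ and $-U(x,y)$. A pair of mixed strategies is an \emph{$\eps$-equilibrium} if neither camp can gain more than $\eps$ by deviating to any strategy in $\Sigma$. Our algorithms output finite lists of rational strategies with rational probabilities. When $k_b=0$, such an output yields $\max_xU(x,0)$ to within $\eps$.

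There are $J=(n+1)^T$ sets $S$ of slots having at most one slot in each phase. Let $\phi(x)\in[0,1]^J$ list the monomials $\prod_{u\in S}x_u$. Multiplying out \eqref{eq:chain} gives
\begin{equation}\label{eq:bilinear}
U(x,y)=\phi(x)^\top\Gamma\,\phi(y)
\end{equation}
for a rational matrix $\Gamma$ that can be computed in time $\poly(J,L)$.

\section{The Non-Competitive Case}

\subsection{Computing Optimal Investments}

We maximize an arbitrary linear function of $\phi(x)$. By \eqref{eq:bilinear}, this covers both the problem of a single camp and the best response to a mixed strategy. Call a strategy \emph{simple} if it uses at most one node in each phase.

\begin{fact}[Renegar \cite{renegar}]\label{fact:renegar}
The solvability of $s$ polynomial inequalities of degree at most $d$ (where $d\ge2$) in $k$ real variables, with rational coefficients of total bit length $B$, can be decided in time $(sd)^{O(k)}\poly(B)$.
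\end{fact}

\begin{proposition}\label{prop:oracle}
(a) For every $x\in\Sigma$, the vector $\phi(x)$ is a convex combination of vectors $\phi(x')$ with $x'\in\Sigma$ simple.

(b) Given $\lambda\in\mathbb Q^J$ of bit length $B$ and $\delta\in(0,1)$, a simple rational strategy maximizing $\lambda^\top\phi$ over $\Sigma$ to within $\delta$ can be found in time $(n+T)^{O(T)}\poly(B,\log(1/\delta))$.
\end{proposition}

\begin{proof}
(a) Let $t_p=\sum_ix_{(i,p)}$. Independently in each phase with $t_p>0$, put all of $t_p$ on node $i$ with probability $x_{(i,p)}/t_p$. Each monomial in $\phi$ has at most one variable per phase, so its expectation equals its value at $x$.

(b) By (a), it suffices to try the $n^T$ sequences of nodes. For each, we maximize a polynomial $g$ of degree at most $T$ over $Z=\{t\in\mathbb R^T:t\ge0,\ \sum_pt_p\le1\}$. Let $C=1+\|\lambda\|_1$. On $[0,1]^T$, we have $|g|\le C$ and $|g(t)-g(t')|\le CT\|t-t'\|_\infty$.

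Using bisection and Fact~\ref{fact:renegar}, find a rational $a\ge\max_Zg-\delta/2$ such that $Z_a=\{t\in Z:g(t)\ge a\}$ is non-empty. Starting from the box $[0,1]^T$, halve one side at a time and keep a half that meets $Z_a$, until all sides are at most $\delta/(2CT)$. The lower corner of this box is non-negative and lies below a point of $Z_a$. So it belongs to $Z$ and has value at least $a-\delta/2$. We made $O(T\log(2CT/\delta))$ tests, each with $O(T)$ inequalities in $T$ variables.
\end{proof}

\subsection{Hardness in the Number of Phases}\label{sec:static}

We next show that the degree of the polynomial running time must depend on $T$, unless $\mathrm{FPT}=\mathrm{W}[1]$.

\begin{fact}[Motzkin and Straus \cite{ms}]\label{fact:ms}
If a graph with edge set $E$ has clique number $\omega$, then the maximum of $\sum_{\{i,j\}\in E}x_ix_j$ over $x\ge0$ with $\sum_ix_i=1$ is $\frac12(1-1/\omega)$.
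\end{fact}

In a static network, a camp can reinforce a node by investing on it repeatedly, and this effect can outweigh the interactions between nodes. We therefore build a network in which each node is worth investing on in at most one phase.

\begin{proposition}\label{prop:static}
Consider static, normalized instances that satisfy the sign assumptions and have $z^0=0$, $k_g=1$, $k_b=0$. Computing $\max_xU(x,0)$ to within $\eps$, with $1/\eps$ given in unary, is NP-hard. It is also W[1]-hard with respect to $T$.
\end{proposition}

\begin{proof}
Let $H$ be a graph with $N$ vertices and edge set $E$, together with a proper coloring $i\mapsto p(i)\in\{1,\dots,T\}$, where $T\le N$. Deciding whether its clique number $\omega$ equals $T$ is NP-hard, and W[1]-hard with respect to $T$. Indeed, the $T$-clique problem \cite{karp,df} reduces to it by taking $T$ copies of the vertex set and joining differently colored copies of adjacent vertices. By adding isolated vertices, we may assume that $N$ exceeds any absolute constant. Put $\eta=N^{-9}$ and $\tau=N^{-12}$.

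\emph{The network.} For each vertex $j$, let
\[
t_j=T-p(j),\qquad \lambda_j=\frac{2t_j+3}{2t_j+5},\qquad \bar\rho_j(t)=(t+2)\lambda_j^t .
\]
Create a node $j$ and $T+2$ followers of $j$, all with bias weight $\lambda_j$. Each follower gives weight $1/(T+2)$ to $j$ and weight $0$ to the camps. For $\{i,j\}\in E$ with $p(i)>p(j)$, set
\[
w_{ij}=\frac{\eta\,\bar\rho_j(t_j)}{\lambda_i\,h_{ij}(p(i)-p(j)-1)},\qquad\text{where } h_{ij}(t)=\sum_{a=0}^t\lambda_i^a\lambda_j^{t-a}.
\]
All other network weights are $0$, so the network is acyclic. The denominator is at least $\frac35\lambda_j^{t_j}$, which gives $w_{ij}\le2N\eta$.

Dropping the phase indices, let $g(t)=A^t\Delta$, and let $\rho_j(t)$ be the sum of its $j$th column. These quantities do not depend on the camp weights. So we may complete the construction by setting $\theta_j=2\tau/\rho_j(t_j)$. All this takes polynomial time.

\emph{Influence along paths.} We have $\sum_tg(t)s^t=(I-W-sD)^{-1}$ as a power series in $s$. Hence $g_{ij}(t)$ is a sum over the paths along which $j$ influences $i$. A path contributes the product of its edge weights times the coefficient of $s^t$ in $\prod_l(1-sw_l^0)^{-1}$, where $l$ ranges over its nodes. For a path with $e$ edges and $t<T$, this coefficient is at most $\binom{t+e}e\le N^e$.

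The paths from a vertex $j$ that use no edge of $H$ contribute $\lambda_j^t+(t+1)\lambda_j^t=\bar\rho_j(t)$ to $\rho_j(t)$. Those consisting of $e\ge1$ edges of $H$ contribute at most $(N\cdot2N\eta\cdot N)^e=(2N^{-6})^e$ in total. Their extensions to followers contribute at most $N(2N^{-6})^e$. So for $0\le t<T$ and distinct vertices $i,j$,
\begin{equation}\label{eq:paths}
0\le\rho_j(t)-\bar\rho_j(t)=O(N^{-5}),\qquad g_{ij}(t)=w_{ij}h_{ij}(t)+O(\eta N^{-3}).
\end{equation}
Also $g_{jj}(t)=\lambda_j^t$, so $0\le g_{ij}(t)\le1$ for all vertices $i,j$.

The ratio $\bar\rho_j(t+1)/\bar\rho_j(t)$ decreases with $t$, and
\[
\frac{\bar\rho_j(t_j+1)}{\bar\rho_j(t_j)}=1-\frac1{(t_j+2)(2t_j+5)},\qquad
\frac{\bar\rho_j(t_j-1)}{\bar\rho_j(t_j)}=1-\frac1{(t_j+2)(2t_j+3)} .
\]
Thus $\bar\rho_j$ peaks at $t_j$, and $\rho_j(t_j)\ge\bar\rho_j(t_j)\ge\bar\rho_j(0)=2$. By \eqref{eq:paths},
\begin{equation}\label{eq:peak}
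\rho_j(t)\le\Big(1-\frac1{4N^2}\Big)\rho_j(t_j)\qquad\text{for }0\le t<T,\ t\ne t_j .
\end{equation}
The instance is normalized, since $\theta_j\le\tau$ and $1-\lambda_j>1/(T+2)\ge2N^2\eta+\tau$.

\emph{The objective.} Here $U_0=0$ and $\sigma_u=\psi_u=x_u/2$, and chains containing a follower have coefficient $0$. By \eqref{eq:chain}, $nU$ is the sum of $\tilde\pi_{u_1}\tilde P_{u_1u_2}\cdots\tilde P_{u_{d-1}u_d}\,x_{u_1}\cdots x_{u_d}$ over the other chains, where
\[
\tilde\pi_{(j,q)}=\tau\frac{\rho_j(T-q)}{\rho_j(t_j)},\qquad
\tilde P_{(i,p),(j,q)}=\tau\frac{\lambda_i\,g_{ij}(p-1-q)}{\rho_j(t_j)} .
\]
Both lie in $[0,\tau]$. Call $(j,p(j))$ the peak slot of $j$, and write $x_j$ for the investment on it. Let $\chi$ be the total investment on the remaining slots of vertices. We bound the terms of $nU$ by degree.
\begin{itemize}
\item By \eqref{eq:peak}, the linear terms sum to at most $\tau-\tau\chi/(4N^2)$.
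\item The quadratic terms involving a non-peak slot sum to at most $\tau^2\chi\le\tau\chi/(4N^2)$.
\item By \eqref{eq:paths} and the choice of $w_{ij}$, the quadratic terms on peak slots sum to $\tau^2\eta\big(\sum_{\{i,j\}\in E}x_ix_j+O(N^{-3})\big)$.
\item The remaining terms are non-negative and sum to at most $\sum_{d\ge3}\tau^d/d!\le\tau^2\eta N^{-3}$.
\end{itemize}
If the whole budget is on peak slots, the linear terms sum to exactly $\tau$. Fact~\ref{fact:ms} therefore gives
\[
n\max_xU(x,0)=\tau+\tau^2\eta\Big(\frac12\Big(1-\frac1\omega\Big)+O(N^{-3})\Big).
\]
Take $\eps=N^{-38}$. Since $n=N(T+3)\le2N^2$, we have $n\eps\le2\tau^2\eta N^{-3}$. Distinct possible values of $1/(2\omega)$ differ by at least $1/(2N^2)$, so an $\eps$-approximation determines $\omega$.
\end{proof}

\subsection{Hardness in the Accuracy}\label{sec:third}

A sharper reduction is possible when the weights may be signed and phase-dependent. We use the following hypothesis.

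\medskip
\noindent\textbf{Hypothesis (H).} There is no $\kappa<1$ for which satisfiability of 3-CNF formulas with $M$ clauses can be decided in time $2^{O(M^\kappa)}$.
\medskip

\noindent See \cite{sh} for hypotheses of this kind and their use together with the next fact. We assume neither the exponential time hypothesis nor its gap version.

\begin{fact}[Dinur \cite{dinur}]\label{fact:pcp}
There are a rational $\gamma\in(0,1/2]$ and a polynomial time map from 3-CNF formulas with $M_0$ clauses to 3-CNF formulas with $M\le M_0(\log M_0)^{O(1)}$ clauses, with the following property. Satisfiable formulas are mapped to satisfiable ones. Unsatisfiable formulas are mapped to ones in which every assignment violates at least $\gamma M$ clauses.
\end{fact}

\begin{proposition}\label{prop:third}
Assume (H), and let $0<\alpha<1/3$. No algorithm computes $\max_xU(x,0)$ to within $\eps$ in time $2^{O(\eps^{-\alpha})}\poly(L)$ for all normalized instances (with signed, phase-dependent weights) having $k_g=1$ and $k_b=0$.
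\end{proposition}

\begin{proof}
Take a formula with $M$ clauses produced by Fact~\ref{fact:pcp}, repeating literals so that each clause has three. Its $N=3M$ literal occurrences are the vertices of a graph. Two occurrences are adjacent if they lie in different clauses and are not negations of each other. The clique number $\omega$ is the largest number of simultaneously satisfiable clauses. So either $\omega=M$ or $\omega\le(1-\gamma)M$.

Use the vertices as nodes, and let $T=2M$, $z^0=0$, and $\beta=\gamma/(16N)$. For a vertex $i$ in the $a$th clause, let $E_i$ be its set of neighbors in earlier clauses. Its weights are as follows, with all other network weights equal to $0$.
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
phase & bias weight & camp weight & $w_{ij}$ for $j\in E_i$\\ \hline
$2a-1$ & $0$ & $0$ & $16\beta$\\
$2a$ & $1/2$ & $1/4$ & $-8\beta$\\
any other & $1$ & $0$ & $0$\\ \hline
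\end{tabular}
\end{center}
Since $16\beta N=\gamma\le1/2$, the convergence condition and \eqref{eq:norm} hold.

The opinion of $i$ does not change after phase $2a$, and only the investment $x_i$ made on it in that phase has any effect. Write $\zeta_i=8z_i^{(T)}$. After phase $2a-1$, the opinion of $i$ is $2\beta\sum_{j\in E_i}\zeta_j$. In phase $2a$, the first two terms of \eqref{eq:update} cancel, leaving
\begin{equation}\label{eq:zeta}
\zeta_i=x_i\Big(1+\beta\sum_{j\in E_i}\zeta_j\Big).
\end{equation}
Expanding this recursion, $8NU=\sum_i\zeta_i$ equals $\sum_ix_i+\beta\sum_{\{i,j\}\in E}x_ix_j$ plus a non-negative remainder of at most $\sum_{d\ge3}\beta^{d-1}/d!\le\beta^2$. By Fact~\ref{fact:ms},
\[
0\le8N\max_xU(x,0)-1-\frac\beta2\Big(1-\frac1\omega\Big)\le\beta^2=\frac{\beta\gamma}{48M}.
\]
In the unsatisfiable case, $1/\omega\ge(1+\gamma)/M$. So the optimal values in the two cases are separated by at least
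\[
\frac1{8N}\cdot\frac{\beta\gamma}{3M}=\frac{\gamma^2}{3456M^3},
\]
and accuracy $\eps=\gamma^2/(10^4M^3)$ distinguishes them. An algorithm as in the statement would decide the original formula in time $2^{O(M^{3\alpha})}\poly(M_0)$. This is $2^{O(M_0^\kappa)}$ for any $\kappa\in(3\alpha,1)$, contradicting (H).
\end{proof}

\begin{remark}\label{rem:budget}
If we give the camp budget $k\ge1$ and replace $\beta$ by $\beta/k$, then $\zeta/k$ satisfies \eqref{eq:zeta}, so $U$ is multiplied by $k$. Taking $k=10^4M^3/\gamma^2$ shows that for normalized instances with polynomially large budgets, even accuracy $\eps=1/2$ is NP-hard.
\end{remark}

\section{The Case of Competing Camps}

\subsection{A Fixed Number of Phases}\label{sec:fixed}

We now use Proposition~\ref{prop:oracle} to compute equilibria. We need the following special case of a theorem of Gr\"otschel, Lov\'asz, and Schrijver.

\begin{fact}[{\cite[Theorem 4.3.13]{gls}}]\label{fact:gls}
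Let $Z$ be $[0,1]^k$, $[-1,1]^k$, or $\{t\in\mathbb R^k:t\ge0,\ \sum_it_i\le1\}$. Let $F:\mathbb R^k\to\mathbb R$ be convex and $C$-Lipschitz with $|F(0)|\le C$, and be given by an oracle that evaluates it at rational points to any requested accuracy. Then a deterministic algorithm finds a rational point of $Z$ with value at most $\min_ZF+\delta$, in oracle time polynomial in $k$, $\log C$, and $\log(1/\delta)$.
\end{fact}

The cited theorem allows a small error in feasibility. For these sets, that error is removed by shrinking slightly towards the center, at a cost controlled by the Lipschitz bound. Our first main result follows.

\begin{proposition}\label{prop:fixed}
Every instance has a Nash equilibrium in which each camp mixes at most $(n+1)^T$ simple strategies. An $\eps$-equilibrium supported on simple strategies can be computed deterministically in time
\[
(n+T)^{O(T)}\,\poly(L,\log(1/\eps)).
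\]
\end{proposition}

\begin{proof}
Let $\mathcal K\subseteq[0,1]^J$ be the convex hull of $\phi(\Sigma)$, which is compact. By \eqref{eq:bilinear}, mixed strategies with $\E\phi(x)=a$ and $\E\phi(y)=b$ give payoff $a^\top\Gamma b$. The minimax theorem provides a saddle point in $\mathcal K\times\mathcal K$. One coordinate of $\phi$ is constant, so $\dim\mathcal K\le J-1$. Proposition~\ref{prop:oracle}(a) and Carath\'eodory's theorem now give the first claim. Let $v$ be the value of the game, and put $\delta=\eps/6$.

\emph{A convex formulation.} For a non-empty compact set $X\subseteq\Sigma$, let
\[
h_X(\lambda)=\max_{x\in X}\lambda^\top\phi(x),\qquad v_X=\min_{b\in\mathcal K}h_X(\Gamma b).
\]
Then $v_X$ is the value when the good camp is confined to $X$, and $v_\Sigma=v$. The $\ell_1$-distance from a point $b$ to $\mathcal K$ is
\[
\mathrm{dist}(b)=\max_{\lambda\in[-1,1]^J}\big(\lambda^\top b-h_\Sigma(\lambda)\big).
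\]
Let $C=1+\sum_{S,S'}|\Gamma_{SS'}|$. The function $b\mapsto h_X(\Gamma b)$ is $C$-Lipschitz in the $\ell_1$-norm. Hence the convex function
\[
F_X(b)=h_X(\Gamma b)+C\,\mathrm{dist}(b)
\]
does not increase when $b$ is replaced by a nearest point of $\mathcal K$. Its minimum over $[0,1]^J$ is therefore $v_X$. Its Lipschitz constant and $|F_X(0)|$ are at most $2CJ$, for every $X$.

Proposition~\ref{prop:oracle}(b) evaluates $h_\Sigma$ to any accuracy. Fact~\ref{fact:gls} then evaluates $\mathrm{dist}$, and hence $F_\Sigma$. A second application of Fact~\ref{fact:gls} gives a point $b^*\in[0,1]^J$ that minimizes $F_\Sigma$ to within $\delta$.

\emph{Finding a support.} Whenever this minimization needs the term $h_\Sigma(\Gamma b)$, it uses the number $\phi(x)^\top\Gamma b$, where $x$ is the strategy returned by Proposition~\ref{prop:oracle}(b). Make one more such call at $b^*$, with accuracy $\delta$, and let $X$ be the set of all these strategies. A call with accuracy $\delta'$ satisfies
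\[
\phi(x)^\top\Gamma b\le h_X(\Gamma b)\le h_\Sigma(\Gamma b)\le\phi(x)^\top\Gamma b+\delta' .
\]
So every answer given for $F_\Sigma$ is also a valid answer for $F_X$. The algorithm sees the function only through these answers, so $b^*$ also minimizes $F_X$ to within $\delta$. Using the final call,
\[
v_X\ge F_X(b^*)-\delta\ge F_\Sigma(b^*)-2\delta\ge v-2\delta .
\]

\emph{Finding the probabilities.} A probability vector $\nu$ on $X$ guarantees the good camp the payoff
\[
\min_{y\in\Sigma}\sum_{x\in X}\nu_xU(x,y)=-h_\Sigma\Big(-\Gamma^\top\sum_{x\in X}\nu_x\phi(x)\Big).
\]
This is a concave Lipschitz function of $\nu$ that we can evaluate, and its maximum is $v_X$ by the minimax theorem. After eliminating one coordinate of $\nu$, Fact~\ref{fact:gls} gives a mixed strategy that guarantees at least $v-3\delta$.

The same procedure applied to $-\Gamma^\top$ gives a strategy of the bad camp that holds the payoff to at most $v+3\delta$. The two strategies form an $\eps$-equilibrium. The algorithms are nested to constant depth, so the number of calls to Proposition~\ref{prop:oracle}(b) and all bit lengths are $\poly(J,L,\log(1/\eps))$.
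\end{proof}

\subsection{Two Phases}\label{sec:two}

For $T=2$, the nested minimization can be replaced by an explicit convex program. By \eqref{eq:chain}, we can write
\[
U=U_0+a^\top x-a'^\top y+x^\top By+\sum_{i,j}Q_{ij}x_{(i,1)}x_{(j,2)}-\sum_{i,j}Q'_{ij}y_{(i,1)}y_{(j,2)} .
\]
We use variables $\lambda\ge0$, $\xi\in\mathbb R^{2n}$, and $s_{ij},t_{ij},q_{ij}\ge0$. Put $\bar y_{(i,1)}=\sum_js_{ij}$ and $\bar y_{(j,2)}=\sum_it_{ij}$. With $r^+=\max\{r,0\}$ and $0/0=0$, the program is
\begin{align}
\text{minimize}\quad&U_0+\lambda-a'^\top\bar y-\sum_{i,j}(Q'_{ij})^+q_{ij}\nonumber\\
\text{subject to}\quad&\xi_u^2\le\lambda-(a+B\bar y)_u,\qquad \xi_{(i,1)}+\xi_{(j,2)}\ge\sqrt{Q_{ij}^+},\label{eq:good}\\
&\sum_{i,j}(s_{ij}+t_{ij})\le1,\qquad q_{ij}\le\frac{s_{ij}t_{ij}}{s_{ij}+t_{ij}},\label{eq:bad}
\end{align}
for all slots $u$ and nodes $i,j$. The last constraint is equivalent to $q\le\min\{s,t\}$ together with $q^2\le(s-q)(t-q)$. So this is a second-order cone program with $O(n^2)$ variables and constraints.

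\begin{proposition}\label{prop:cone}
For $T=2$ and weights of any signs, the minimum of this program is the value of the game. An optimal solution gives the following equilibrium strategy of the bad camp.
\begin{itemize}
\item For each pair with $Q'_{ij}>0$, with probability $s_{ij}+t_{ij}$, divide the budget between $(i,1)$ and $(j,2)$ in the ratio $s_{ij}:t_{ij}$.
\item For each other pair, put the whole budget on $(i,1)$ with probability $s_{ij}$, and on $(j,2)$ with probability $t_{ij}$.
\item With the remaining probability, invest nothing.
\end{itemize}
Exchanging the camps and negating $U$ gives an equilibrium strategy of the good camp.
\end{proposition}

\begin{proof}
Fix $\bar y$, and put $r=a+B\bar y$. We claim that the least $\lambda\ge0$ for which \eqref{eq:good} is solvable is
\[
\max_{x\in\Sigma}\Big(r^\top x+\sum_{i,j}Q_{ij}x_{(i,1)}x_{(j,2)}\Big).
\]
By Proposition~\ref{prop:oracle}(a), this maximum is at most $\lambda$ exactly when
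\[
r_{(i,1)}\alpha+r_{(j,2)}\beta+Q_{ij}\alpha\beta\le\lambda\qquad\text{for all } i,j\text{ and }\alpha,\beta\ge0,\ \alpha+\beta\le1 .
\]
This forces $\lambda\ge0$ and $\lambda\ge r_u$ for all $u$, and these conditions suffice for pairs with $Q_{ij}\le0$. If $Q_{ij}>0$, the left side is convex along rays from the origin, so we need only check $\alpha+\beta=1$ with $\alpha,\beta>0$. There the inequality reads
\[
Q_{ij}\le\frac{\lambda-r_{(i,1)}}\beta+\frac{\lambda-r_{(j,2)}}\alpha .
\]
The infimum of the right side is $\big(\sqrt{\lambda-r_{(i,1)}}+\sqrt{\lambda-r_{(j,2)}}\big)^2$, which proves the claim.

The strategy built from a feasible point has mean $\bar y$. Under it, $\E[y_{(i,1)}y_{(j,2)}]$ equals $s_{ij}t_{ij}/(s_{ij}+t_{ij})\ge q_{ij}$ if $Q'_{ij}>0$, and equals $0$ otherwise. By the claim, this strategy holds the good camp to at most the objective value of that point.

Conversely, take an equilibrium strategy of the bad camp from Proposition~\ref{prop:fixed}. It draws a pair of nodes and fractions $\alpha,\beta$ for the two phases. Let $s_{ij},t_{ij},q_{ij}$ be the expectations of $\alpha,\beta,\alpha\beta$, each multiplied by the indicator that the pair is $(i,j)$. We have $\alpha\beta\le\alpha\beta/(\alpha+\beta)$, and the latter function is concave and positively homogeneous. So \eqref{eq:bad} holds. With the least feasible $\lambda$, the objective is at most the value of the game, since $(Q'_{ij})^+\ge Q'_{ij}$.
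\end{proof}

\subsection{An Arbitrary Number of Phases}\label{sec:any}

In this subsection, the instance is normalized and $K\ge k_g+k_b$ is a positive integer. Put $\Lambda=6K^39^K$. We first show that the centrality \eqref{eq:mu} controls the derivatives of the objective, whatever the values of $n$ and $T$. Write $\partial_u$ for $\partial/\partial x_u$.

\begin{proposition}\label{prop:deriv}
For a normalized instance, at every point of $\Sigma\times\Sigma$ and for every slot $u$,
\[
|\partial_uU|\le\Lambda\mu_u,\qquad \sum_v|\partial_u\partial_vU|\le\Lambda\mu_u,\qquad \partial_u^2U=0 .
\]
The same holds for the derivatives with respect to $y$.
\end{proposition}

\begin{proof}
No slot occurs twice in a chain, so $\partial_u^2U=0$. Define the weight of a chain as $|\pi_{u_1}P_{u_1u_2}\cdots P_{u_{d-1}u_d}|$. Since $|P|\mathbf 1\le\mathbf 1$, the chains of length $d$ that contain $u$ have total weight
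\[
\sum_{a=0}^{d-1}\big(|\pi|^\top|P|^a\big)_u\big(|P|^{d-1-a}\mathbf 1\big)_u\le\sum_{a=0}^{d-1}\big(|\pi|^\top|P|^a\big)_u\le2^{d-1}\mu_u .
\]
Since $|c_v|\le1$, both $|\sigma_v|$ and $|\psi_v|$ are at most $k_gx_v+k_by_v$. These bounds sum to at most $K$, so a product of $j$ factors at distinct slots is at most $K^j/j!$ in absolute value. The derivative of a single factor is at most $K$ in absolute value. Differentiating \eqref{eq:chain} now gives
\begin{align*}
|\partial_uU|&\le\mu_u\sum_{d\ge1}2^{d-1}\frac{K^d}{(d-1)!}=Ke^{2K}\mu_u,\\
\sum_v|\partial_u\partial_vU|&\le\mu_u\sum_{d\ge2}2^{d-1}(d-1)\frac{K^d}{(d-2)!}=2K^2(1+2K)e^{2K}\mu_u .
\end{align*}
Both bounds are at most $\Lambda\mu_u$. The argument for $y$ is identical.
\end{proof}

We now build a small set of strategies, which is fine on central slots and coarse on peripheral ones. Let $m=2^R$ for an integer $R\ge1$. Rank the slots by non-increasing $\mu_u$. Since $\sum_u\mu_u\le2$, the slot of rank $j$ has centrality at most $2/j$. For $0\le r<3R$, let the block $B_r$ consist of the slots with ranks in $[2^r,2^{r+1})$; empty blocks are ignored. Put
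\[
\ell_r=\begin{cases}m2^j&\text{if } r=R-j,\ 0\le j\le R,\\ \lceil m2^{-j/4}\rceil&\text{if } r=R+j,\ 1\le j<2R.\end{cases}
\]
Let $\mathcal S_m\subseteq\Sigma$ consist of the strategies formed as follows. Choose block totals $t_r\ge0$ that are multiples of $m^{-4}$ and sum to at most $1$. Divide each $t_r$ into $\ell_r$ equal parts, and put each part on some slot of $B_r$.

\begin{proposition}\label{prop:round}
For a normalized instance, $|\mathcal S_m|=2^{O(m)}$, with an absolute implied constant. For every $x\in\Sigma$, there is a random $\tilde x\in\mathcal S_m$ such that
\[
|\E U(\tilde x,y)-U(x,y)|\le13\Lambda m^{-3}\qquad\text{for all }y\in\Sigma .
\]
The same holds with the camps exchanged.
\end{proposition}

\begin{proof}
\emph{Counting.} There are at most $(m^4+1)^{3R}=2^{O(R^2)}$ choices of block totals. The number of ways to put $\ell$ equal parts on at most $b$ slots is at most
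\[
\binom{\ell+b}{\ell}\le\Big(2e\,\frac{\max\{\ell,b\}}{\min\{\ell,b\}}\Big)^{\min\{\ell,b\}} .
\]
For $r=R\pm j$, $b=2^r$, and $\ell=\ell_r$, the ratio in this bound is at most $4^j$ and the exponent is at most $2m2^{-j/4}$. Therefore
\[
\log_2|\mathcal S_m|\le O(R^2)+4m\sum_{j\ge0}(2j+3)2^{-j/4}=O(m).
\]

\emph{Adjusting the totals.} We construct $\tilde x$ without reference to $y$, and bound the error for an arbitrary fixed $y$. First delete the investments on slots of rank at least $m^3$. By Proposition~\ref{prop:deriv}, this changes $U$ by at most $2\Lambda m^{-3}$. Next scale down each block until its total $t_r$ is a multiple of $m^{-4}$. This removes mass at most $3Rm^{-4}\le3m^{-3}$. Since $\mu_u\le2$, it changes $U$ by at most $6\Lambda m^{-3}$.

\emph{Rounding a block.} We treat the blocks with $t_r>0$ one after another. Let $h=t_r/\ell_r$. For $u\in B_r$, write $x_u/h=a_u+f_u$, with $a_u$ an integer and $0\le f_u<1$. Then $F=\sum_{u\in B_r}f_u$ is an integer. If $F=0$, the block already has the required form. Otherwise, $q=f/F$ is a probability vector on $B_r$ with
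\begin{equation}\label{eq:flat}
q_u\le1/F\qquad\text{for all }u .
\end{equation}
The investment on the block is $ha$ plus $F$ copies of $hq$. We replace these copies, one at a time, by $h\mathbf e_\xi$, where $\mathbf e_\xi$ is the unit vector of a slot $\xi$ drawn independently from $q$. Every intermediate strategy lies in $\Sigma$, and at the end the block has the required form.

Consider one replacement, and condition on all earlier draws. The strategy changes from $x'+hq$ to $x'+h\mathbf e_\xi$, for some $x'\in\Sigma$. Since $U$ is affine in each single coordinate,
\[
\E\,U(x'+h\mathbf e_\xi,y)=U(x',y)+h\sum_uq_u\,\partial_uU(x',y).
\]
The right side is the first-order Taylor approximation of $U(x'+hq,y)$. By \eqref{eq:flat} and Proposition~\ref{prop:deriv}, the Taylor remainder is at most
\[
\frac{h^2}2\sum_{u,v}q_uq_v|\partial_u\partial_vU|\le\frac{h^2}{2F}\sum_{u\in B_r}q_u\Lambda\mu_u\le\frac{\Lambda h^22^{-r}}F,
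\]
where the derivatives are taken at a point between $x'$ and $x'+hq$. Since $h\le1/\ell_r$, the $F$ replacements together change the expectation by at most $\Lambda2^{-r}\ell_r^{-2}$. Finally,
\[
\sum_r2^{-r}\ell_r^{-2}\le m^{-3}\Big(\sum_{j\ge0}2^{-j}+\sum_{j\ge1}2^{-j/2}\Big)\le5m^{-3}.
\]
The three errors add up to at most $13\Lambda m^{-3}$.
\end{proof}

This gives our second main result.

\begin{proposition}\label{prop:scheme}
Fix $K$. For normalized instances with $k_g+k_b\le K$ and any number of phases, an $\eps$-equilibrium can be computed deterministically in time
\[
2^{O(\eps^{-1/3})}\,\poly(L),
\]
where the implied constant depends only on $K$. Under Hypothesis (H), the exponent $1/3$ cannot be replaced by a smaller constant for this class of instances.
\end{proposition}

\begin{proof}
Let $m\ge2$ be the least power of two with $13\Lambda m^{-3}\le\eps$. Compute $\mu$, list $\mathcal S_m$, and evaluate $U$ on $\mathcal S_m\times\mathcal S_m$ using \eqref{eq:update}. Solve this matrix game exactly by linear programming. This takes time $2^{O(m)}\poly(L)$, and $m=O((\Lambda/\eps)^{1/3})$.

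Let $(\nu_g,\nu_b)$ be the equilibrium found, and let $v_m$ be its payoff. For any $x\in\Sigma$, the bound in Proposition~\ref{prop:round} holds for all $y$, so we may average it over $\nu_b$. This gives
\[
U(x,\nu_b)\le\E U(\tilde x,\nu_b)+\eps\le v_m+\eps .
\]
Likewise, $U(\nu_g,y)\ge v_m-\eps$ for every $y\in\Sigma$. So $(\nu_g,\nu_b)$ is an $\eps$-equilibrium of the investment game. The last claim follows from Proposition~\ref{prop:third}.
\end{proof}

\begin{remark}
For fixed $K$, the camps invest only on the $O(1/\eps)$ most central slots, and the number of strategies examined is bounded independently of $n$ and $T$. The implied constant in the exponent grows exponentially with $K$. By Remark~\ref{rem:budget}, a running time polynomial in both $K$ and $L$ is impossible even for $\eps=1/2$, unless $\mathrm P=\mathrm{NP}$.
\end{remark}

\section{An Illustrative Example}\label{sec:example}

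We compare the investment game with the finite game of \cite[Section 4]{twophase}. Take $T=2$ and two isolated nodes, with $w_u^0=1$, $\theta_u=2$, $z^0=0$, $k_g=2$, and $k_b=1$. This instance is static and satisfies the sign assumptions. As in \cite{twophase}, we work with the sum of opinions $2U$ and with the invested amounts, which we denote by $X_i^{(p)}$ and $Y_i^{(p)}$. By \eqref{eq:update},
\[
2U=\sum_{i=1}^2\Big[\big(X_i^{(1)}-Y_i^{(1)}\big)\big(1+X_i^{(2)}+Y_i^{(2)}\big)+X_i^{(2)}-Y_i^{(2)}\Big].
\]

\subsection{The Investment Game}

Let each camp choose one node uniformly at random. The good camp invests $(5/4,3/4)$ on its node in the two phases, and the bad camp invests $(1,0)$. If the good camp deviates to any strategy with phase totals $s$ and $s'\le2-s$, the expected sum is at most
\[
-1+s+\tfrac12s'+ss'\le\tfrac{25}{16}-\big(s-\tfrac54\big)^2 .
\]
If the bad camp deviates to any strategy with phase totals $t$ and $t'\le1-t$, the expected sum is at least
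\[
\tfrac{47}{16}-\tfrac{11}8t-\tfrac38t'-tt'\ge\tfrac{25}{16}+(1-t)^2 .
\]
So this profile is an equilibrium, and the value of $2U$ is $25/16$.

\subsection{The Auxiliary Finite Game}

Suppose the good camp invests $(s,2-s)$ on the nodes $(\alpha,\beta)$, and the bad camp invests $(t,1-t)$ on $(\gamma,\delta)$. With brackets denoting indicators,
\[
2U=1+s(2-s)[\alpha=\beta]+s(1-t)[\alpha=\delta]-t(2-s)[\gamma=\beta]-t(1-t)[\gamma=\delta].
\]
The finite game assigns to each profile of nodes the saddle value in $(s,t)$.

The good camp's pair $(1,1)$ obtains $5/4$, $7/4$, $5/4$, and $2$ against $(1,1)$, $(2,2)$, $(1,2)$, and $(2,1)$ respectively, and obtains $3$ against no investment. By symmetry, the uniform mixture of $(1,1)$ and $(2,2)$ guarantees it $3/2$.

The good camp's pair $(1,2)$ obtains $1$ against $(1,1)$ and $3/4$ against $(2,2)$. Not investing obtains $-5/4$ against either. So the same uniform mixture, played by the bad camp, holds the sum to $3/2$.

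The finite game thus has value $3/2$, which is less than the $25/16$ that the good camp can secure in the investment game. In the finite game's equilibrium above, the good camp spends $3/2$ in the first phase when both camps draw the same node, and $1$ otherwise. It cannot follow this rule without seeing the opponent's draw.

\section{Conclusion}

We expressed the objective of the multi-phase investment game as a sum over chains of slots. For every fixed number of phases, this led to $\eps$-equilibria in time polynomial in the input size and $\log(1/\eps)$, without sign assumptions. For two phases, it gave an exact second-order cone formulation.

For normalized instances with bounded budgets, a Katz centrality on slots led to an algorithm for any number of phases, with running time $2^{O(\eps^{-1/3})}\poly(L)$. When signed and phase-dependent weights are allowed, the exponent $1/3$ is optimal under Hypothesis (H). Even for static non-negative networks, a running time polynomial in $L$ and $1/\eps$ would imply $\mathrm P=\mathrm{NP}$.

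\subsection*{Future Work}

We have not determined the best exponent of $1/\eps$ for static networks, and it may be smaller than $1/3$. The dependence on the budgets in Proposition~\ref{prop:scheme} may also be improvable. Our arguments do not cover upper bounds on the investment per node, since the rounding steps can violate such bounds. Another natural extension is to let the camps observe the opinions after each phase and revise their remaining investments.

\end{document}
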